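# Factor Models with Singular Error Densities: Exact Risk, Limit Law and Failure of the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a large factor model can be estimated when the error density has poles, jumps or steep zeros. The number of factors $r$ is fixed and known, and $N$ and $T$ grow proportionally. Factors and loadings are i.i.d. with bounded, compactly supported densities. The errors are i.i.d., with a density that behaves like $|x-b|^{\alpha-1}$, $0<\alpha<2$, near finitely many points and is regular elsewhere. When these laws are known, the optimal rate for the common component is $(NT)^{-1/(2\alpha)}$, and the smallest Kullback–Leibler risk for predicting one observation from the others is asymptotic to $r(N+T)/(\alpha NT)$. The rescaled posterior converges to a limit given by belief propagation on a Poisson tree. This limit is strictly less accurate than that of an oracle who knows the other factors and loadings. For centered errors with all moments, whose only singularities are jumps at the ends of the support and whose density is Lipschitz next to them, a polynomial-time composite quantile estimator attains the limit without knowing the laws.

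## 1 Introduction

Factor models summarize $N$ series over $T$ periods by a few unobserved variables. Their inferential theory rests on an oracle property. Bai (2003) shows that, for comparable $N$ and $T$, principal component analysis (PCA) estimates the factors as accurately as least squares would with observed loadings. Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) obtain results of this type for quantile factor models.

PCA makes no use of the shape of the error distribution. Following Zou and Yuan (2008), Huang (2023) proposes the composite quantile factor model (CQFM), which fits one set of factors at several quantiles. That paper reports a $\sqrt N$ limit of the oracle form, and large gains over PCA in simulations with skewed errors. It leaves open how much can be gained in all. Its own setting suggests that the answer is more than a constant. Its Assumption 2 requires a density bounded away from zero, which is possible only on a bounded support, and the density then jumps at both ends. Two of its simulation designs are close to the half-normal and reflected exponential laws, which also jump.

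Singular densities are well understood when the number of parameters is fixed (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003; Chernozhukov and Hong, 2004). Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026) give adaptive rates for location and regression, up to constants or logarithms. Exact risks for low-rank matrices have been obtained under finite Fisher information (Lesieur, Krzakala and Zdeborová, 2015; Miolane, 2017; Montanari, Ruan and Yan, 2018). These results do not cover a factor model with singular errors. There, the information about a factor comes from the few observations near a singularity, so the estimation errors in the corresponding loadings do not average out.

We make four contributions. All assume proportional $N$ and $T$, bounded i.i.d. factors and loadings with bounded densities, and i.i.d. errors with singularities of order $\alpha\in(0,2)$. The first three treat these laws as known and need no moment or log-concavity condition. First, we find the optimal rate and the exact predictive risk. Second, we derive the limit of the posterior, and hence the optimal risk under every bounded uniformly continuous loss. Third, we prove that the oracle property fails for every such $\alpha$. Fourth, for centered errors with all moments and jumps at the ends of the support, we give a feasible efficient estimator with valid intervals. It uses the CQFM objective, smoothed, at one or two extreme quantiles.

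The proofs rest on a scaling argument. Near a singularity, observing a fraction $p$ of the panel has the same effect on information as shrinking the parameters by $p^{1/\alpha}$. This determines the predictive risk of the posterior. A separate calculation shows that belief propagation reaches the same risk, so the two must agree. Information asymptotics in fixed dimension go back to Clarke and Barron (1990) and Haussler and Opper (1997). Comparing a posterior with belief propagation through an entropy derivative is an idea from coding theory (Méasson, Montanari and Urbanke, 2008). We also use the objective method (Aldous and Steele, 2004) and Lindeberg replacement (Korada and Montanari, 2011).

Section 2 gives the model and the general results. Section 3 presents the estimator, and Section 4 concludes. The proofs are in the supplement.

## 2 The model and the asymptotic results

### 2.1 The model

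We observe the $N\times T$ matrix $Y$ with entries
$$Y_{it}=\chi_{it}+\varepsilon_{it},\qquad \chi_{it}=\lambda_i'F_t,\qquad \lambda_i,F_t\in\mathbb R^r, \tag{1}$$
where $r$ is fixed and known. Put $n=\sqrt{NT}$.

**Assumption 1.** $N/n\to c_1\in(0,\infty)$ and $T/n\to c_2=1/c_1$. The loadings, factors and errors are mutually independent. The $\lambda_i$ are i.i.d. with law $P_\Lambda$, and the $F_t$ are i.i.d. with law $P_F$. Both laws have bounded densities with bounded support.

**Assumption 2.** The errors are i.i.d. with density $f$. There are $\alpha\in(0,2)$, distinct points $b_1,\dots,b_K$ and constants $\kappa_k^\pm\ge0$ such that:

1. $|y|^{1-\alpha}f(b_k+y)\to\kappa_k^\pm$ as $y\to0\pm$.
2. $\sqrt f$ is locally absolutely continuous off the points $b_k$. Its derivative is $O(|y|^{(\alpha-3)/2})$ at $b_k+y$ as $y\to0$, and is square integrable outside every neighborhood of these points.
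3. $\kappa_1^++\kappa_1^->0$, and $\kappa_1^+\ne\kappa_1^-$ if $\alpha=1$.

Assumption 2 covers gamma and Weibull laws with shape $\alpha<2$, beta laws whose smaller shape is below 2, and chi-squared laws with at most three degrees of freedom. With $\alpha=1$ it covers uniform, half-normal and Pareto laws, and densities with interior jumps. Write
$$\delta=n^{-1/\alpha},\qquad D=\frac{r(c_1+c_2)}{\alpha},\qquad g_k(y)=\kappa_k^{\operatorname{sgn}y}|y|^{\alpha-1}.$$

All cells are exchangeable, so we study cell $(1,1)$. The *error version* of a law $\pi$ is the law of $(x-\chi_{11})/\delta$ for $x\sim\pi$. Let $\nu_n$ be the error version of the posterior of $\chi_{11}$ given $Y$. It is a random element of the space of laws on $\mathbb R$, with the Prokhorov metric $d_P$.

For $Z\ge0$ put $\operatorname{Ent}Z=E(Z\log Z)-EZ\log EZ$. For a random variable $X$ with $E|X|^\alpha<\infty$, or for its law, define
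$$\mathcal I(X)=\sum_{k=1}^K\int\operatorname{Ent}g_k(y-X)\,dy. \tag{2}$$
This measure of dispersion is invariant under shifts, and $\mathcal I(sX)=s^\alpha\mathcal I(X)$ for $s>0$.

### 2.2 A recursion on a tree

Fix $M\ge1$, $\sigma\in(0,1]$, $L>0$ and a depth $d$. Let $g_k^\sigma$ be the convolution of $g_k$ with $N(0,\sigma^2)$, omitting any $k$ with $g_k\equiv0$.

*Step 1.* Give the root an observed loading $\lambda\sim P_\Lambda$ and an independent hidden label $u$, uniform on $[0,M]^r$.

*Step 2.* Give each loading vertex $(\lambda,u)$ children $(F_j,v_j,k_j,y_j)$ that form a Poisson process with intensity
$$c_2\,g_k^\sigma(y-u'F-\lambda'v)\,P_F(dF)\,M^{-r}dv\,dy,\qquad v\in[0,M]^r,\ |y|\le L.$$
Factor vertices reproduce symmetrically, with $c_1$ and $P_\Lambda$. Only the labels $u$ and $v$ are hidden.

*Step 3.* Let $\mu_d$ be the law of the root label given the observations to depth $d$. Then $\mu_0$ is uniform, and on $[0,M]^r$
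$$\mu_{d+1}(du)\propto e^{-m_\lambda(u)}\prod_j\Big[\int g_{k_j}^\sigma(y_j-u'F_j-\lambda'v)\,\mu_{d,j}(dv)\Big]du. \tag{3}$$
Here $m_\lambda(u)$ is the total intensity in Step 2, and $\mu_{d,j}$ is computed from the subtree of child $j$.

*Step 4.* Take independent trees with roots $(\lambda,u_0)$ and $(F,v_0)$ and posteriors $\mu_d$ and $\mu_d'$. Let $\beta$ be the law of $(u-u_0)'F+\lambda'(v-v_0)$ under $\mu_d\otimes\mu_d'$.

We write $o_*(1)$ for a quantity whose iterated upper limit is zero in absolute value as $d\to\infty$, $L\to\infty$, $\sigma\to0$ and $M\to\infty$, in this order.

### 2.3 Asymptotic results

In this subsection estimators may be randomized and may depend on $f$, $P_\Lambda$ and $P_F$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Over all density forecasts $\hat p$ based on the cells other than $(1,1)$,*
$$\inf_{\hat p}E\,\mathrm{KL}\big(f(\cdot-\chi_{11})\,\|\,\hat p\big)=(1+o(1))\,\frac{r(N+T)}{\alpha NT}.$$

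*(b) There are estimators with $E|\hat\chi_{it}-\chi_{it}|^\alpha\le C/n$ and $E|\hat F_t-QF_t|^\alpha\le C/n$ for all $i,t$, where $Q=(\lambda_1,\dots,\lambda_r)'$ is almost surely invertible.*

**Theorem 2.** *Under Assumptions 1 and 2, $\nu_n$ converges in distribution to a random law $\nu$ with the following properties.*

*(a) The Prokhorov distance between the distributions of $\beta$ and $\nu$ is $o_*(1)$. In particular, $\nu$ depends on $f$ only through $\alpha$ and the $\kappa_k^\pm$.*

*(b) $\nu$ has no atoms, $E\int|x|^m\nu(dx)<\infty$ for all $m>0$, and $E\,\mathcal I(\nu)=D$.*

*(c) For every bounded uniformly continuous loss $w$,*
$$\inf_{\hat\chi}E\,w\big(n^{1/\alpha}(\hat\chi-\chi_{11})\big)\longrightarrow E\inf_z\int w(z-x)\,\nu(dx).$$

Define the oracle posterior $\nu_n^o$ like $\nu_n$, but conditioning also on all $\lambda_i$ and $F_t$ with $i,t\ge2$. Let $\rho_\tau(x)=x(\tau-\mathbf 1\{x\le0\})$ be the check function, and put $R_\tau(\pi)=\min_z\int\rho_\tau(x-z)\,\pi(dx)$.

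**Theorem 3.** *Under Assumptions 1 and 2, the sequence $\nu_n^o$ is tight, and each of its limits in distribution $\nu^o$ satisfies*
$$E\,\mathcal I(\nu^o)<E\,\mathcal I(\nu),\qquad \int_0^1ER_\tau(\nu^o)\,d\tau<\int_0^1ER_\tau(\nu)\,d\tau<\infty.$$

**Remark 1.** Since $\nu$ has no atoms, the rate $n^{-1/\alpha}$ is optimal. An estimator of exact order $n^{-1/2}$ has asymptotic efficiency zero. All first-order information lies at the finitely many error quantiles $b_k$.

**Remark 2.** For a regular density the analogue of $\mathcal I$ is a multiple of the variance, which is additive over independent errors. For $\alpha<2$, $\mathcal I$ is strictly subadditive. The feasible risk $D$ equals the sum of the two separate oracle risks, for a loading and for a factor, and therefore exceeds their joint oracle risk.

## 3 An efficient composite quantile estimator

We now take $f$, $P_\Lambda$ and $P_F$ to be unknown.

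**Assumption 3.** Assumption 2 holds with $\alpha=1$. The support of $f$ is $[b_1,b_2]$ or $[b_1,\infty)$, and its finite endpoints are the only singular points. Inside the support, $f$ is Lipschitz near each such $b_k$ and has limit $\kappa_k>0$. The errors have mean zero and finite moments of all orders.

This includes every centered density that is positive and Lipschitz on a compact interval and zero elsewhere. It also includes centered exponential and half-normal laws. The number of finite endpoints is known. If there is only one, set $\kappa_2=0$ and omit the terms with $k=2$. Put $s_1=1$, $s_2=-1$ and
$$p_0=(\log n)^{-2},\qquad \eta_j=2^{-j}n^{-1/5},\qquad h=(n\log n)^{-1},\qquad M_n=(\log n)^{12}.$$
Let $m$ be the largest $j$ with $\eta_j\ge(\log n)^5/n$. The smoothed check function is $\rho_{\tau,h}(x)=\tau x+h\log(1+e^{-x/h})$.

*Step 1.* Assign each cell independently to one of the folds $0,\dots,m+1$, each with probability $p_0$, or else to the main sample $\Omega$. Let $\omega^j$ be the indicator matrix of fold $j$.

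*Step 2.* Put $Y^{(0)}_{it}=\omega^0_{it}Y_{it}/p_0$. Let $\tilde F$ be $\sqrt T$ times its $r$ leading right singular vectors, and let $\tilde\Lambda=Y^{(0)}\tilde F/T$. Throughout, $\tilde\chi=\tilde\Lambda\tilde F'$. Let $\tilde b_1$ and $\tilde b_2$ be the smallest and largest residuals $Y_{it}-\tilde\chi_{it}$ in fold 0. Let $\hat\kappa_k$ be $n^{1/10}$ times the fraction of these residuals within $n^{-1/10}$ of $\tilde b_k$.

*Step 3.* For $j=1,\dots,m+1$, put $t_j=\eta_{j-1}\log n$ and
$$Z^k_{it}=s_k\frac{\omega^j_{it}}{p_0}\Big[t_j-\hat\kappa_k^{-1}\mathbf 1\{s_k(Y_{it}-\tilde\chi_{it}-\tilde b_k)\le t_j\}\Big].$$
Fit $Z^k$ by least squares with $z_k\mathbf 1\mathbf 1'+U_k\tilde F'+\tilde\Lambda V_k'$, subject to $\tilde F'V_k=0$. Add $z_k$ to $\tilde b_k$. If $j\le m$, add $(U_1,V_1)$ to $(\tilde\Lambda,\tilde F)$. If $j=m+1$, set $\check\theta=n(U_1,V_1)$.

*Step 4.* For $\theta=(u_1,\dots,u_N,v_1,\dots,v_T)$ write $x_{it}'\theta=u_i'\tilde F_t+\tilde\lambda_i'v_t$. Set $\tau_1=\hat\kappa_1h$ and $\tau_2=1-\hat\kappa_2h$. Draw independent standard logistic variables $\zeta_{it}$ and a standard normal vector $\xi$. Let $\hat\pi$ have density proportional to $e^{-\hat V}$, where
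$$\hat V(\theta)=\frac1h\sum_k\sum_{(i,t)\in\Omega}\rho_{\tau_k,h}\Big(Y_{it}+h\zeta_{it}-\tilde b_k-\tilde\chi_{it}-\frac{x_{it}'\theta}{n}\Big)+\frac{|\theta-\check\theta-M_n\xi|^2}{2M_n^2}. \tag{4}$$

*Step 5.* With $(\hat u,\hat v)$ the mean of $\hat\pi$, report $\hat\lambda_i=\tilde\lambda_i+\hat u_i/n$ and $\hat F_t=\tilde F_t+\hat v_t/n$. Form intervals for $\chi_{it}$ from the $\hat\pi$-quantiles of $\tilde\chi_{it}+x_{it}'\theta/n$. Let $\hat\nu_n$ be the error version of this law for cell $(1,1)$.

**Theorem 4.** *Under Assumptions 1 and 3, $d_P(\hat\nu_n,\nu_n)\to0$ in probability. The intervals have their nominal asymptotic coverage, and*
$$n(\hat\lambda_1'\hat F_1-\chi_{11})\xrightarrow{d}\int x\,\nu(dx).$$
*This limit has second moment $E\operatorname{Var}(\nu)<\infty$. No estimator has a limit law with smaller second moment, even if it knows $f$, $P_\Lambda$ and $P_F$.*

**Remark 3.** The estimator is of Laplace type (Chernozhukov and Hong, 2003). The function (4) is strongly convex, and its condition number is polynomial in $n$ with probability tending to one. Langevin sampling therefore computes Step 5 to any inverse polynomial accuracy in polynomial time (Durmus and Moulines, 2019). The tuning constants are chosen for the proof, and we make no claim about small samples.

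## 4 Conclusions

Under Assumptions 1 and 2, singular errors make the common component estimable at rate $n^{-1/\alpha}$. Each parameter contributes $1/\alpha$ to the total predictive risk, and the optimal limit law comes from a recursion that couples factors and loadings. Under Assumption 3, a composite quantile estimator attains this law without knowledge of the distributions. We have not constructed a feasible efficient estimator for the other singularities. Dependent errors and panels with $N/T\to0$ or $\infty$ also remain to be studied.

# Supplementary Material

We write $I$ for mutual information, $H$ for Shannon entropy and $W_1,W_2$ for Wasserstein distances. The positive constants $c,C$ do not depend on $n$.

## S.1 Lemmas

Put $g_{k,n}(y)=n\delta f(b_k+\delta y)$ and
$$\mathcal I_n(X)=nI(X;\delta X+\varepsilon)=n\int\operatorname{Ent}f(y-\delta X)\,dy,$$
$$\Delta_n(\pi,\pi')^2=\int\big(\sqrt{g_{1,n}*\pi}-\sqrt{g_{1,n}*\pi'}\big)^2dy.$$
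We allow $n=\infty$, with $g_{k,\infty}=g_k$ and $\mathcal I_\infty=\mathcal I$. Each $\mathcal I_n$ is concave in the law of $X$.

**Lemma 1.** *Let Assumption 2 hold. In (d) and (e), either $n_j\to\infty$ or $n_j\equiv\infty$.*

*(a) $\mathcal I_n\to\mathcal I$ uniformly over laws on a fixed compact interval. For bounded $x$, $\int(\sqrt{f(y-x)}-\sqrt{f(y)})^2dy\asymp|x|^\alpha$. For all $x$, the same integral for $g_k$ equals $a_k|x|^\alpha$, with $a_k<\infty$ and $a_1>0$.*

*(b) $\mathcal I(X)\le C(1+E|X|^6)$, and $\mathcal I$ is weakly continuous on each set $\{E|X|^6\le A\}$.*

*(c) If $X'$ is an independent copy of $X$, then $E|X-X'|^\alpha\le C\mathcal I_n(X)$. For finite $n$ we require $\delta X$ to lie in a fixed bounded interval.*

*(d) If $\pi_j\Rightarrow\pi$ and $\pi$ has a finite moment of order $\alpha$, then $\liminf\mathcal I_{n_j}(\pi_j)\ge\mathcal I(\pi)$.*

*(e) If random laws $\pi_j,\pi_j'$ have bounded expected moments of order $\alpha$ and $E\Delta_{n_j}(\pi_j,\pi_j')^2\to0$, then $d_P(\pi_j,\pi_j')\to0$ in probability.*

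*Proof.* Fix $q\in(2,3)$ such that $g_k\in L^{q/2}_{\rm loc}$ for all $k$; any $q$ close to 2 will do. For a random variable $\phi$ and a constant $a$,
$$\operatorname{Ent}\phi^2\le C\|\phi-a\|_q^2. \tag{S.1}$$
Indeed, with $\bar\phi=\phi-E\phi$, Rothaus' lemma gives $\operatorname{Ent}\phi^2\le\operatorname{Ent}\bar\phi^2+2E\bar\phi^2$ (Bakry, Gentil and Ledoux, 2014). Jensen's inequality gives $\operatorname{Ent}\bar\phi^2\le\frac q{q-2}\|\bar\phi\|_q^2$.

(a) Let $X_n\Rightarrow X$ with $|X_n|\le a$, and let $R>2a$. By (S.1) and Cauchy–Schwarz, the points farther than $R\delta$ from every $b_k$ contribute to $\mathcal I_n(X_n)$ at most
$$Cn\delta^2a^2\int_{\min_k|y-b_k|>R\delta/2}\big((\sqrt f)'\big)^2dy\le Ca^2(R^{\alpha-2}+n\delta^2).$$
Here $n\delta^2\to0$. The remaining points contribute
$$\sum_k\int_{-R}^R\big[E(g_{k,n}\log g_{k,n})(y-X_n)-p_{k,n}\log p_{k,n}\big]dy,\qquad p_{k,n}(y)=Eg_{k,n}(y-X_n). \tag{S.2}$$
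Now $g_{k,n}\to g_k$ in $L^{q/2}_{\rm loc}$, translation is continuous in that space, and $q/2>1$. So (S.2) converges to the same expression for $g_k$ and $X$. Letting $R\to\infty$ gives $\mathcal I_n(X_n)\to\mathcal I(X)$, and compactness gives uniformity.

The formula for $g_k$ follows by scaling. The same splitting shows that the integral for $f$ is asymptotic to $\sum_ka_k|x|^\alpha$ as $x\to0$. That integral is continuous and positive for $x\ne0$.

(b) Let $B$ be a unit interval at distance $j\ge2$ from zero. By (S.1) and Jensen's inequality,
$$\int_B\operatorname{Ent}g_k(y-X)\,dy\le C\Big(E\int_B\big|\sqrt{g_k(y-X)}-\sqrt{g_k(y)}\big|^qdy\Big)^{2/q}.$$
The inner integral is at most $C|X|^qj^{q(\alpha-3)/2}$ if $|X|\le j/2$. Otherwise it is at most $C|X|^{q/2}\le C|X|^{2q}j^{-3q/2}$. The right side is thus at most $Cj^{\alpha-3}(1+E|X|^6)$, which is summable in $j$. Bounded ranges of $y$ are handled by (S.1) and (S.2), with uniform integrability supplied by the sixth moment.

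(c) Kullback–Leibler divergence dominates squared Hellinger distance. Apply the triangle inequality through the mixture density, and then (a).

(d) By concavity, $\mathcal I_{n_j}(\pi_j)\ge\pi_j(B)\,\mathcal I_{n_j}(\pi_j(\cdot\mid B))$ for a compact continuity interval $B$. Use (a) or (b), let $B\uparrow\mathbb R$, and apply Fatou's lemma in $y$.

(e) By Markov's inequality and compactness, it suffices to consider deterministic $\pi_j\Rightarrow\pi$ and $\pi_j'\Rightarrow\pi'$ with bounded moments of order $\alpha$ and $\Delta_{n_j}\to0$. We must show that $\pi=\pi'$.

Assumption 2 gives $\int_{-R}^Rg_{1,n}(y-x)\,dy\le C_R(1+|x|)^{(\alpha-1)_+}$. Hence $g_{1,n_j}*\pi_j\to g_1*\pi$ in $L^1_{\rm loc}$, and likewise for $\pi'$. Thus $g_1*(\pi-\pi')=0$. Away from zero, the Fourier transform of $g_1$ at $s$ is
$$\Gamma(\alpha)|s|^{-\alpha}\big(\kappa_1^+e^{\mp i\pi\alpha/2}+\kappa_1^-e^{\pm i\pi\alpha/2}\big),\qquad \pm s>0.$$
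It does not vanish, by part 3 of Assumption 2. Convolving with Schwartz functions whose transforms vanish near zero shows that the two laws have the same characteristic function. ∎

**Lemma 2.** *Let $\pi_n$ be the conditional law of $X_n$ given a $\sigma$-field, and let $\pi_n'$ be a random law measurable for that field. Suppose $(X_n,\pi_n,\pi_n')\Rightarrow(X,\pi,\pi')$. Then $\pi$ is the conditional law of $X$ given $(\pi,\pi')$. If also $\pi'$ is the conditional law of $X$ given $\pi'$, and it has a finite moment of order $\alpha$, then $\pi'=E(\pi\mid\pi')$ and*
$$E\,\mathcal I(\pi')\ge E\,\mathcal I(\pi)+E\Delta_\infty(\pi,\pi')^2.$$

*Proof.* Pass to the limit in $E[\phi(X_n)\psi(\pi_n,\pi_n')]=E[\pi_n(\phi)\psi(\pi_n,\pi_n')]$ for bounded continuous $\phi,\psi$. This gives the first claim, and the tower property gives the second. Put $p=g_k*\pi$ and $\bar p=g_k*\pi'$. The chain rule for Ent gives
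$$\operatorname{Ent}_{\pi'}g_k(y-\cdot)=E\big[\operatorname{Ent}_\pi g_k(y-\cdot)+p\log(p/\bar p)-p+\bar p\ \big|\ \pi'\big].$$
Use $p\log(p/\bar p)-p+\bar p\ge(\sqrt p-\sqrt{\bar p})^2$ and integrate. ∎

Error versions are centered at the unobserved truth, so we recenter them before using Lemma 2. Let $\ell(\pi)$ solve $\int\arctan(x-\ell)\,\pi(dx)=0$. It is weakly continuous and shift equivariant. *Centering at $\pi'_n$* means subtracting $\ell(\pi'_n)$ from the truth and from both laws. The resulting laws are functions of the conditioning variables, and tightness is preserved.

**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(a) $E\,\mathcal I(\beta)\le D+o_*(1)$.*

*(b) Eventually in the iterated limit, $E\beta\{|x|>z\}\le Ce^{-cz^\alpha}$ for all $z>0$, with $c,C$ independent of $M,\sigma,L,d$.*

*Proof.* (a) Fix the root loading $\lambda$. Let $\hat u$ be the mean of $\mu_{d+1}$, and let $b(u)$ be its expectation when the root label is $u$. Since $b$ takes values in $[0,M]^r$, the average of $\operatorname{div}b$ over the cube is at most $r$.

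Given $u$, the children with their observed subtrees form a Poisson process. Its intensity in $(F,\mu_d',k,y)$ is $c_2\int g_k^\sigma(y-u'F-\lambda'v)\,\mu_d'(dv)\,dy$ times the law of $(F,\mu_d')$ for an independent tree. This intensity is finite and smooth in $u$. Differentiating the Poisson series gives
$$\operatorname{div}b(u)=-c_2\sum_kE_u\int_{-L}^L(\hat u^+-\hat u)'F\int(g_k^\sigma)'(y-u'F-\lambda'v)\,\mu_d'(dv)\,dy,$$
where $\hat u^+$ is the posterior mean after the point $(F,\mu_d',k,y)$ is added.

Under $\mu_{d+1}\otimes\mu_d'$, put $X_1=u'F$, $X_2=\lambda'v$ and $X=X_1+X_2$. Write $\langle\cdot\rangle$ for the expectation under this measure, and put $G=g_k^\sigma(y-X)$ and $p_k(y)=\langle G\rangle$. By (3), $(\hat u^+-\hat u)'F=\operatorname{Cov}(X_1,G)/p_k$. Averaging over $u$, whose conditional law is $\mu_{d+1}$, gives
$$c_2E\mathcal L(X_1)\le r,\qquad\text{where}\quad \mathcal L(W)=-\sum_k\int_{-L}^L\operatorname{Cov}(W,G)\frac{p_k'}{p_k}\,dy.$$
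Likewise $c_1E\mathcal L(X_2)\le r$ under $\mu_d\otimes\mu_{d+1}'$. The posteriors converge as $d\to\infty$ by martingale convergence, and $\mathcal L$ is bounded and continuous in them. Since $\mathcal L$ is linear in $W$, under $\mu_d\otimes\mu_d'$ we get
$$\lim_{d\to\infty}E\mathcal L(X)\le r(c_1+c_2)=\alpha D. \tag{S.3}$$

Let $\mathcal I^\sigma$ be (2) with $g_k^\sigma$ in place of $g_k$. Put $\bar X=X-\langle X\rangle$ and $B(y)=\langle\bar X\,[G\log(G/p_k)-G+p_k]\rangle$. Direct differentiation gives
$$\partial_s\operatorname{Ent}g_k^\sigma(y-\langle X\rangle-s\bar X)\big|_{s=1}=-\operatorname{Cov}(X,G)\frac{p_k'}{p_k}-B'(y).$$
On a half-line where $g_k>0$, we have $g_k^\sigma\asymp|y|^{\alpha-1}$ and $(\log g_k^\sigma)'=O(1/|y|)$ at infinity. On a half-line where $g_k=0$, the function $g_k^\sigma$ and its derivative have Gaussian decay. So $B$ and the derivative on the left are $O(|y|^{\alpha-3})$, uniformly for $|X|\le CM$ and $s$ near 1. For fixed $M$ and $\sigma$ it follows that
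$$\mathcal L(X)=\partial_s\mathcal I^\sigma(sX)|_{s=1}+O(L^{\alpha-2}).$$

Convexity of Ent shows that $\mathcal I^\sigma\le\mathcal I$ and that $\mathcal I^\sigma$ is nonincreasing in $\sigma$. For $s>1$ we therefore have $\mathcal I^\sigma(sX)=s^\alpha\mathcal I^{\sigma/s}(X)\ge s^\alpha\mathcal I^\sigma(X)$. The derivative is thus at least $\alpha\mathcal I^\sigma(X)$. Finally, $\mathcal I^\sigma\uparrow\mathcal I$ as $\sigma\downarrow0$ by Fatou's lemma, uniformly over $|X|\le CM$ by Dini's theorem. With (S.3) this proves (a).

(b) We follow the posterior tail argument of Ibragimov and Has'minskii (1981, Chapter I). Eventually $E\,\mathcal I(\beta)\le D+1$ at depth $d-1$. Let $v,\tilde v$ be independent draws from $\mu'_{d-1}$. Lemma 1(c) and symmetry give $E|\lambda'(v-\tilde v)|^\alpha\le C$. Averaging over the independent $\lambda$ gives $E|v-\tilde v|^\alpha\le C$.

Let $\mathsf h(u,\tilde u)$ be the $L^2$ distance between the square roots of the observed Poisson intensities for root labels $u$ and $\tilde u$. Joint convexity of squared Hellinger distance and Lemma 1(a) give $\mathsf h^2\le C|u-\tilde u|^\alpha$. They also show that replacing the mixture $\int g_k^\sigma(\cdot-\lambda'v)\,\mu'_{d-1}(dv)$ by $g_k(\cdot-\lambda'\tilde v)$ changes $\mathsf h$ by at most $C$. When $L/M$ is large, $[-L,L]$ captures at least half of the resulting Hellinger integral. Hence $\mathsf h^2\ge c|u-\tilde u|^\alpha-C$.

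The Hellinger affinity of the two Poisson laws is $e^{-\mathsf h^2/2}$. So the likelihood ratio $Z(w)$ of $u_0+w$ to the true label $u_0$, for $u_0+w$ in the cube, satisfies
$$E|Z(w)-Z(\tilde w)|\le C|w-\tilde w|^{\alpha/2},\qquad EZ(w)^{1/2}\le Ce^{-c|w|^\alpha}.$$
Partition the shell $S=\{z\le|w|<z+1\}$, $z\ge1$, into at most $Cz^rs^{-r}$ sets of diameter $s\le1$. Replacing $Z$ by one of its values on each set gives
$$E\Big(\int_SZ\Big)^{1/2}\le Cz^r\big(s^{-r}e^{-cz^\alpha}+s^{\alpha/4}\big).$$
For a suitable $s$ this is at most $Ce^{-c'z^\alpha}$. Integrating over $|w|\le s$ and using $Z(0)=1$ gives $P(\int Z<cs^r)\le Cs^{\alpha/2}$ for every $s\le1$.

The posterior mass of $S$ is at most its own square root. Its expectation is therefore at most $Cs^{\alpha/2}+Cs^{-r/2}e^{-c'z^\alpha}$. Optimize over $s$, sum over shells, and argue in the same way for the factor root. ∎

## S.2 Proof of Theorem 1

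For $p\in[0,2]$, let $Y^p$ contain $\lfloor p\rfloor$ independent observations of each cell, and one more with probability $p-\lfloor p\rfloor$. The pattern is observed and independent across cells. Let $\Theta$ collect all loadings and factors. Put
$$J(p)=n^{-1}I(\Theta;Y^p),\qquad A(p)=nI(\chi_{11};Y_{11}\mid Y^p_{-11})\quad(p\le1).$$
Thus $A(p)$ is the expectation of $\mathcal I_n$ at the leave-one-out posterior of $\chi_{11}/\delta$. The infimum in Theorem 1(a) is attained by the posterior predictive density and equals $A(1)/n$.

Differentiating cell by cell and using $NT=n^2$ gives $J'=A$ on $(0,1)$. The observations are independent given $\Theta$, so the information in one more observation decreases as others are added. Hence $A$ is nonincreasing, and
$$J(q)-J(p)\ge(q-p)A(q)\quad(p<q\le1),\qquad J(q)-J(1)\le(q-1)A(1)\quad(q>1). \tag{S.4}$$

For fixed $M\ge1$, let $S_M$ record the cube of a grid of mesh $\delta M$ that contains each $\lambda_i$ and each $F_t$. Define $J_M$ and $A_M$ by conditioning also on $S_M$. They satisfy (S.4), and the chain rule gives
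$$J(p)=n^{-1}H(S_M)-n^{-1}H(S_M\mid Y^p)+J_M(p). \tag{S.5}$$

*Step 1: the cubes can be guessed.* Put $\gamma=\alpha/5$. We claim that, for $p\le1$,
$$n^{-1}H(S_M\mid Y^p)\le C(1+A(p))^{1/5}M^{-\gamma/4}+Cn^{-1}\log n. \tag{S.6}$$
Draw each $\hat\chi_{it}$ from its leave-one-out posterior. Lemma 1(c) gives
$$E|\hat\chi_{it}-\chi_{it}|^\alpha\le C\delta^\alpha A(p). \tag{S.7}$$
Reveal the grid cube of mesh $\delta$ containing $B=(F_1,\dots,F_r)'$. This has entropy $O(\log n)$. Draw $\tilde B$ from the conditional law of $B$ in that cube, and put $\hat\lambda_i=\tilde B^{-1}(\hat\chi_{i1},\dots,\hat\chi_{ir})'$.

The matrix $\tilde B$ has the law of $B$, and the distance from one of its rows to the span of the others has a bounded density. Since $2\gamma<1$, we get $E\|\tilde B^{-1}\|^{2\gamma}\le C$. Cauchy–Schwarz then gives $E|\hat\lambda_i-\lambda_i|^\gamma\le C\delta^\gamma(1+A(p))^{1/5}$.

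Let $W\in\mathbb Z^r$ be the difference between the cube indices of $\hat\lambda_i$ and $\lambda_i$. The probability that $\lambda_i$ lies within $\delta\sqrt M$ of a grid hyperplane is at most $CM^{-1/2}$. With Markov's inequality this gives
$$E|W|^\gamma\le a:=C(1+A(p))^{1/5}M^{-\gamma/2}.$$
Code the event $W\ne0$, and then code $W$ with weights proportional to $|W|^{-r-1}$. This gives $H(W)\le C(\sqrt a+a)$. Summing over loadings, and treating the factors in the same way, proves (S.6).

*Step 2: the risk is bounded.* Given $S_1$, each $\chi_{it}/\delta$ lies in an interval of bounded length. So $J_1(1)\le C$ by Lemma 1(a). For $p<q\le1$, (S.4)–(S.6) with $M=1$ give
$$(q-p)A(q)\le C(1+A(p))^{1/5}.$$
The number $a_n=\sup_{0<q\le1}q^2(1+A(q))$ is finite, because $A(0)\le nH(S_1)+C$. Taking $p=q/2$ gives $a_n\le Ca_n^{1/5}$. Hence $A(p)\le C$ on $[1/2,1]$. Part (b) follows from (S.7), with $\hat F_t=(\hat\chi_{1t},\dots,\hat\chi_{rt})'$. Moreover,
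$$n^{-1}H(S_M\mid Y^p)\le CM^{-\gamma/4}+o(1)\qquad(1/2\le p\le2). \tag{S.8}$$

*Step 3: sampling is equivalent to scaling.* We show that, for fixed $p\in[1/2,2]$ and fixed large $M$,
$$J_M(p)-J_{M'}(1)\to0,\qquad M'=Mp^{1/\alpha}. \tag{S.9}$$
First, $n$ times the information about $X$ in one cell at level $p$, with signal $\delta X$, converges to $p\,\mathcal I(X)$ uniformly over laws on a compact interval. For $p\le1$ this is Lemma 1(a). For two observations $y_1,y_2$, the information is $2I(X;y_1)-I(y_1;y_2)$. A Markov kernel contracts relative entropy by at least the largest total variation distance between its rows (Del Moral, Ledoux and Miclo, 2003). That distance tends to zero here, so $I(y_1;y_2)=o(1)I(y_1;X)$.

Write $\lambda_i=\bar\lambda_i+\delta MU_i$ and $F_t=\bar F_t+\delta MV_t$, where bars denote the corners of the cubes. Let $\lambda_i^*$ and $F_t^*$ be fresh draws from $P_\Lambda$ and $P_F$ restricted to these cubes. Conditioning on them is equivalent to conditioning on $S_M$.

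The cube averages of a density converge to it in $L^1$. So we can couple $U_i,V_t$ with uniform $U_i^*,V_t^*$, independent of the starred loadings and factors, such that each pair agrees with probability tending to one. Then
$$X_{it}=\frac{\chi_{it}-\bar\lambda_i'\bar F_t}{\delta},\qquad X^*_{it}=U_i^{*\prime}F_t^*+\lambda_i^{*\prime}V_t^*$$
are bounded, and $E|X_{it}-MX^*_{it}|\to0$. The law of the starred variables does not depend on $M$.

Let $J^*(M,p)$ be $n^{-1}$ times the information in level-$p$ observations of $\delta MX_{it}^*+\varepsilon_{it}$, given the starred loadings and factors. Replace the original cells by these cells one at a time. Each replacement changes the information by
$$n^{-1}\big\{pE[\mathcal I(X_{it}\mid\text{rest})-\mathcal I(MX_{it}^*\mid\text{rest})]+o(1)\big\},$$
where $\mathcal I$ is evaluated at the conditional laws. These laws are at expected $W_1$ distance at most $E|X_{it}-MX_{it}^*|$, and $\mathcal I$ is uniformly continuous on laws on a compact interval. The change is therefore $o(1/n)$, uniformly over the $n^2$ replacements. Thus $J_M(p)-J^*(M,p)\to0$.

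The same replacement gives $J^*(M,p)-J^*(M',1)\to0$, because $p\,\mathcal I(MX)=\mathcal I(M'X)$. This proves (S.9).

*Step 4: conclusion.* The entropy of one cube index plus $r\log(\delta M)$ is the differential entropy of the cube-averaged density. It converges to a limit that does not depend on $M$. Hence
$$n^{-1}[H(S_M)-H(S_{M'})]\to r(c_1+c_2)\log(M'/M)=D\log p.$$
Combine this with (S.5), (S.8) and (S.9), and let $M\to\infty$. We obtain $J(p)-J(1)\to D\log p$. Letting $p\to1$ from both sides in (S.4) gives $A(1)\to D$, which is (a). ∎

By (S.5) and (S.8), $J_M(p)-J_M(1)\ge D\log p-CM^{-\gamma/4}-o(1)$. Taking $p=1+M^{-\gamma/8}$ in (S.4) gives a bound that we use next:
$$\liminf_nA_M(1)\ge D-CM^{-\gamma/8}. \tag{S.10}$$

## S.3 Proof of Theorem 2

The expected Kullback–Leibler divergence from the full posterior of $\chi_{11}$ to the leave-one-out posterior is $A(1)/n\to0$. We may therefore define $\nu_n$ without cell $(1,1)$. Let $\nu_n^M$ be its analogue given also $S_M$. By Lemma 1(c), Theorem 1 and Lemma 3(a), the laws $\nu_n$, $\nu_n^M$ and $\beta$ have bounded expected moments of order $\alpha$.

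*The cubes carry little information.* We have
$$E\Delta_n(\nu_n^M,\nu_n)^2\le nI(S_M;Y_{11}\mid Y_{-11})=A(1)-A_M(1).$$
By (S.10) and Lemma 1(e),
$$\lim_{M\to\infty}\limsup_nE\,d_P(\nu_n^M,\nu_n)=0. \tag{S.11}$$

*The tree appears in the data.* Take independent standard normal $Z_{it}$ and put
$$y^k_{it}=(Y_{it}-\bar\lambda_i'\bar F_t-b_k)/\delta+\sigma Z_{it}.$$
For $(i,t)\ne(1,1)$, join row $i$ to column $t$, with mark $(k,y_{it}^k)$, if $|y_{it}^k|\le L$. Given $\Theta$ the cells are independent, and $y^k_{it}$ has density $n^{-1}(g_k^\sigma(y-X_{it})+o(1))$ uniformly on $[-L,L]$. The pairs $(\bar\lambda_i,MU_i)$ are i.i.d. and converge in law to $P_\Lambda$ times the uniform law on $[0,M]^r$. The same holds for the factors.

Explore the graph to depth $d$ from row 1 and column 1. The expected number of vertices reached is bounded, so the probability of meeting a vertex twice tends to zero. By the Poisson limit theorem, the two neighborhoods, with their hidden labels, converge to the independent trees of Section 2.2.

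Apply (3) to these neighborhoods, and call the resulting law for $X_{11}$ $\beta_n$. The recursion is continuous in the observations, so $\beta_n$ shifted by $-X_{11}$ converges in distribution to $\beta$.

*The recursion recovers the posterior.* Apply Lemma 2 along subsequences to the bounded variable $X_{11}$, its conditional law given $(Y_{-11},S_M,Z)$, and $\beta_n$. The second hypothesis holds because the recursion computes a posterior on the tree. With Lemma 1(a), every joint limit $(\nu^M,\beta)$ satisfies
$$E\,\mathcal I(\beta)\ge\liminf_nA_M(1)+E\Delta_\infty(\nu^M,\beta)^2.$$
By (S.10) and Lemma 3(a), $E\,\mathcal I(\beta)=D+o_*(1)$ and $E\Delta_\infty(\nu^M,\beta)^2=o_*(1)$.

Now Lemma 1(e) and (S.11) show that the upper limit in $n$ of the distance between the distributions of $\nu_n$ and $\beta$ is $o_*(1)$. The distributions of $\nu_n$ therefore form a Cauchy sequence in a complete space. This proves convergence and (a).

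Lemma 3(b) and Fatou's lemma give the moments of $\nu$. Lemmas 1(b) and 3(b) give convergence in law and uniform integrability of $\mathcal I(\beta)$. Hence $E\,\mathcal I(\nu)=D$.

*There are no atoms.* Fix an estimator $\hat\chi$, a number $s>0$ and an integer $l$. The events $E_j=\{|\hat\chi-\chi_{11}-3js\delta|\le s\delta\}$, $0\le j\le l$, are disjoint. Shift $\lambda_1$ by $3js\delta F_1/|F_1|^2$. This changes its density by $o(1)$ in $L^1$. By Lemma 1(a), it changes the conditional law of $Y$ by at most $C(ls/|F_1|)^{\alpha/2}$ in total variation. Comparing each $P(E_j)$ with $P(E_0)$ and summing gives
$$\limsup_nP(E_0)\le l^{-1}+E\min\{1,C(ls/|F_1|)^{\alpha/2}\}.$$
Choose $\hat\chi$ to maximize the posterior mass of an interval of radius $s\delta$. Letting $s\to0$ and then $l\to\infty$ shows that $\nu$ has no atoms.

Finally, the infimum in (c) equals $E\inf_z\int w(z-x)\,\nu_n(dx)$ for the full posterior. This functional of $\nu_n$ is bounded and weakly continuous, which proves (c). ∎

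## S.4 Proof of Theorem 3

Cell $(1,1)$ may again be omitted. The oracle posterior of $(\lambda_1,F_1)$ is then a product. After centering at the truth and dividing by $\delta$, call it $\mu_n\otimes\mu_n'$. The pairs $(\lambda_1,\mu_n)$ and $(F_1,\mu_n')$ are independent, since they are functions of disjoint sets of independent variables.

Apply Section S.2 to row 1 alone, with all factors known and $J(p)=I(\lambda_1;Y^p_{1\cdot}\mid F)$. There are now $T$ cells and $r$ parameters, and $J'=(T/n)A$. The matrix $B$ is known, so the logarithmic term in (S.6) is absent. The four steps are otherwise unchanged. They give $J(p)-J(1)\to(r/\alpha)\log p$, and hence
$$E\int|u|^\gamma\mu_n(du)\le C,\qquad E\,\mathcal I_n(u'F_1\text{ under }\mu_n)\to rc_1/\alpha.$$
The same holds for column 1, with $c_2$ in place of $c_1$.

So $\nu_n^o$ is tight. Each limit is the law of $X_1+X_2$, where $X_1=u'F$ and $X_2=\lambda'v$ under a limit $\mu\otimes\mu'$. Lemma 1(c),(d) give
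$$E\,\mathcal I(X_1)\le rc_1/\alpha,\qquad E\,\mathcal I(X_2)\le rc_2/\alpha. \tag{S.12}$$

Put $\phi=g_k(y-X_1-X_2)$. The quantity $E\operatorname{Ent}_{X_1}\phi+E\operatorname{Ent}_{X_2}\phi-\operatorname{Ent}\phi$ equals $E\phi$ times the mutual information of $X_1$ and $X_2$ under the law tilted by $\phi$. Integrating over $y$ gives
$$\mathcal I(X_1+X_2)\le\mathcal I(X_1)+\mathcal I(X_2). \tag{S.13}$$
Equality requires $g_1(y-x_1-x_2)$ to factor in $(x_1,x_2)$ for almost every $y$. If both variables are nondegenerate, there are then $0<s\le t$ with
$$g_1(y)g_1(y+s+t)=g_1(y+s)g_1(y+t)\quad\text{for almost every }y.$$
For $\alpha\ne1$ this is impossible, because $\log g_1$ is strictly convex or strictly concave on a half-line. For $\alpha=1$, the ranges $-s<y<0$ and $-s-t<y<-t$ give $(\kappa_1^+)^2=\kappa_1^+\kappa_1^-=(\kappa_1^-)^2$, which Assumption 2 excludes.

By (S.12) and (S.13), $E\,\mathcal I(\nu^o)\le D$. Suppose equality held. Then both bounds in (S.12) would be equalities, so each of $\mu$ and $\mu'$ would be nondegenerate with positive probability. The pairs $(\lambda,\mu)$ and $(F,\mu')$ are independent, and $\lambda$ and $F$ have densities. Thus $X_1$ and $X_2$ would be simultaneously nondegenerate with positive probability. On that event (S.13) is strict, a contradiction. Hence $E\,\mathcal I(\nu^o)<D=E\,\mathcal I(\nu)$.

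Take a joint limit of $(\nu_n^o,\nu_n)$, centered at $\nu_n$. Lemma 2 gives $\nu=E(\nu^o\mid\nu)$, and the two laws differ with positive probability by the inequality just proved. A law $\pi$ with distribution function $G$ satisfies $\int_0^1R_\tau(\pi)\,d\tau=\frac12\int G(1-G)\,dx$. This functional is strictly concave, and its expectation at $\nu$ is finite by Theorem 2(b). The second inequality follows. ∎

## S.5 Proof of Theorem 4

Here $\delta=1/n$. We show that $\hat\pi$ is close to the exact posterior in an auxiliary model whose risk is at most $D+o(1)$. In Parts 1–4 we condition on $\Lambda$ and $F$, whose sample covariance matrices converge to nonsingular limits. The bounds hold with probability tending to one.

*Part 1: the preliminary estimates.* The matrix $\mathcal E=Y^{(0)}-\chi$ has independent centered entries, and each of their moments is $n^{o(1)}$. Hence $E\operatorname{tr}(\mathcal E\mathcal E')^2\le n^{3+o(1)}$ and $\|\mathcal E\|\le n^{3/4+o(1)}$. The nonzero singular values of $\chi$ are of order $n$. By Wedin's theorem we can write $\chi=\bar\Lambda\bar F'$ with bounded rows, $\bar F'\bar F=TI_r$ and $\|\tilde F-\bar F\|_F\le n^{1/4+o(1)}$. Then
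$$T(\tilde\Lambda-\bar\Lambda)=\chi(\tilde F-\bar F)+\mathcal E\bar F+\mathcal E(\tilde F-\bar F).$$
By Rosenthal's inequality, all rows of $\mathcal E$ and $\mathcal EF$ have norm at most $n^{1/2+o(1)}$. So all rows of $\tilde\Lambda-\bar\Lambda$ are at most $n^{-1/4+o(1)}$. The same expansion of $\tilde F=Y^{(0)\prime}\tilde\Lambda(\tilde\Lambda'\tilde\Lambda)^{-1}$ gives this bound for the rows of $\tilde F-\bar F$. It follows that $|\tilde b_k-b_k|\le n^{-1/4+o(1)}$. The Dvoretzky–Kiefer–Wolfowitz inequality for the errors in fold 0 then gives $|\hat\kappa_k-\kappa_k|\le Cn^{-1/10}$.

We claim that, after round $j\le m$, some factorization of $\chi$ differs from $(\tilde\Lambda,\tilde F)$ by at most $\eta_j$ in each row, and $|\tilde b_k-b_k|\le\eta_j$. This holds for $j=0$. Assume it for $j-1$, and put $\eta=\eta_{j-1}$. After changing the factorization by a matrix $I_r+O(\eta)$, we have
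$$\chi=(\tilde\Lambda+A)(\tilde F+B)',\qquad\tilde F'B=0,$$
where the rows of $A$ and $B$ are $O(\eta)$. These changes sum to $o(1)$, so the constants below do not depend on $j$.

Put $\Gamma^k=(b_k-\tilde b_k)\mathbf 1\mathbf 1'+A\tilde F'+\tilde\Lambda B'$. Since $\eta=o(t_j)$ and $f$ is Lipschitz near $b_k$,
$$E(Z^k_{it}\mid\text{earlier folds},\omega^j)=\frac{\omega^j_{it}}{p_0}\big[\Gamma^k_{it}+O(t_jn^{-1/10})\big]. \tag{S.14}$$
Let $e_\Lambda$ and $e_F$ be the residuals of $\mathbf 1$ on $\tilde\Lambda$ and on $\tilde F$. Their entries are bounded and their squared norms are of order $n$. The least-squares coefficients for a matrix $Z$ are
$$z=\frac{e_\Lambda'Ze_F}{|e_\Lambda|^2|e_F|^2},\qquad U=Z^\circ\tilde F(\tilde F'\tilde F)^{-1},\qquad V=(I_T-P_{\tilde F})Z^{\circ\prime}\tilde\Lambda(\tilde\Lambda'\tilde\Lambda)^{-1}, \tag{S.15}$$
where $Z^\circ=Z-z\mathbf 1\mathbf 1'$ and $P_{\tilde F}$ is the projection on the columns of $\tilde F$. For $Z=\Gamma^k$ they equal $(b_k-\tilde b_k,A,B)$. Each coefficient puts weights $O(1/n)$ on at most one row or column, and weights $O(1/n^2)$ elsewhere.

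Earlier folds occupy a fraction $O(1/\log n)$ of every row and column. Each unused cell enters fold $j$ independently with probability $p_0/(1-jp_0)$. By (S.14), the conditional bias of each coefficient is $O(\eta/\log n)$. The entries of $Z^k$ are bounded by $C/p_0$ and have variance at most $Ct_j/p_0$. By Bernstein's inequality, except with probability $n^{-2}$, all fluctuations are at most
$$C\sqrt{\eta(\log n)^4/n}+C(\log n)^3/n=O(\eta/\sqrt{\log n}).$$
This proves the claim.

*Part 2: the center in (4) is nearly Gaussian.* Condition also on all fold assignments and on folds $0,\dots,m$. Define $A,B,\Gamma^k$ as above for round $m+1$, and put $\theta_0=n(A,B)$.

The trace bound of Part 1 gives $\|\omega^{m+1}/p_0-\mathbf 1\mathbf 1'\|\le n^{3/4+o(1)}$. The matrix $\Gamma^k$ is a sum of $2r+1$ rank-one matrices with entries $O(\eta_m)$. The entrywise product of these two matrices therefore has norm at most $n^{-1/4+o(1)}$. The intercept has standard deviation at most $n^{-3/2+o(1)}$. With (S.14) and (S.15), after round $m+1$,
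$$n|\tilde b_k-b_k|\le n^{-1/10+o(1)},\qquad \check\theta-\theta_0=w_0+W,\qquad |w_0|\le n^{2/5+o(1)}. \tag{S.16}$$

Here $W$ is a linear function of independent centered indicators, each with variance at most $C(\log n)^6/n$. The linear map has operator norm $O(\sqrt n/p_0)$, and each of its columns has $\ell_1$ norm $O(1/p_0)$. Consequently,
$$\log Ee^{a'W}\le C(\log n)^{10}|a|^2\qquad\text{whenever }\|a\|_\infty\le p_0.$$
This implies $\|W\|_\infty\le(\log n)^6$ with probability tending to one.

Let $\bar W,\bar W_*$ be independent copies of $W$ conditioned on that event. Bounding relative entropy by chi-squared divergence gives
$$\mathrm{KL}(\bar W+M_n\xi\,\|\,M_n\xi)\le\log Ee^{\bar W'\bar W_*/M_n^2}\le\log2+Cn(\log n)^{22}M_n^{-4}.$$
We use the transport and logarithmic Sobolev inequalities (Bakry, Gentil and Ledoux, 2014). If $\pi\propto e^{-V}$ with $\nabla^2V\succeq M_n^{-2}I$, and $\pi'\propto e^{-V'}$, then
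$$W_2(\pi',\pi)^2\le2M_n^2\,\mathrm{KL}(\pi'\|\pi)\le M_n^4\int|\nabla V-\nabla V'|^2d\pi'. \tag{S.17}$$
By the first inequality, we can couple $\hat c=\check\theta-\theta_0+M_n\xi$ with $c^*\sim N(0,M_n^2I)$, independently of the main sample, so that
$$|\hat c-c^*|=o_p(\sqrt n). \tag{S.18}$$

*Part 3: an auxiliary model.* Put $\kappa_0=\kappa_1-\kappa_2$. Let $f^*(x)=\kappa_1e^{-\kappa_0x}$ on $[0,b^*]$, where $b^*\le\infty$ makes it a density. Then $f^*(b^*)=\kappa_2$. Let $\varepsilon_{it}^*\sim f^*$ be the increasing transform of $\varepsilon_{it}$. Let $\zeta_{it}^*$ have the logistic density tilted by $e^{-\kappa_0h\zeta}$, coupled so that $P(\zeta_{it}^*\ne\zeta_{it})\le Ch$.

Write $\Psi$ for the logistic distribution function and $\sigma_n=nh=1/\log n$. Since $\Psi(a)-\Psi(b)=(1-e^{b-a})\Psi(a)\Psi(-b)$, the density of $n(\varepsilon_{it}^*+h\zeta_{it}^*)$ is
$$q(z)\propto e^{-\kappa_0z/n}\,\Psi(z/\sigma_n)\,\Psi((nb^*-z)/\sigma_n).$$
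It is log-concave and bounded by $C/n$. Consider the Bayesian linear model
$$y_e=x_e'\theta^*+n(\varepsilon_e^*+h\zeta_e^*)\quad(e\in\Omega),\qquad\theta^*=-c^*\sim N(0,M_n^2I).$$
Let $\pi^*\propto e^{-V^*}$ be its posterior in the coordinate $\vartheta=\theta-\theta^*$. Write $\hat\pi$ in the coordinate $\vartheta=\theta-\theta_0$. Up to a constant,
$$\hat V(\vartheta)=-\sum_{e\in\Omega}\sum_k\Big[\log\Psi\Big(\frac{z_{ek}-s_kx_e'\vartheta}{\sigma_n}\Big)+\frac{s_k\hat\kappa_kx_e'\vartheta}{n}\Big]+\frac{|\vartheta-\hat c|^2}{2M_n^2},$$
where $z_{ek}=s_kn(\varepsilon_e+(AB')_e+h\zeta_e-\tilde b_k)$. The function $V^*$ has the same form with $\kappa_k$, $c^*$, $z_{e1}^*=n(\varepsilon_e^*+h\zeta_e^*)$ and $z^*_{e2}=nb^*-z_{e1}^*$.

Call $(e,k)$ *near* if $n|\varepsilon_e-b_k|\le(\log n)^{15}$. Every row and column has at most $n^{o(1)}$ near pairs. At most $n^{o(1)}$ near pairs in the whole panel have $\zeta_e\ne\zeta_e^*$. For the other near pairs, the Lipschitz condition and (S.16) give $|z_{ek}-z_{ek}^*|\le n^{-1/10+o(1)}$. For pairs that are not near, both $z_{ek}$ and $z^*_{ek}$ exceed $(\log n)^{15}/2$.

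The derivative of $\log\Psi$ is bounded, Lipschitz and exponentially small at $+\infty$. So on the set $\{\max_e|x_e'\vartheta|\le(\log n)^{14}\}$, the gradients of the two double sums differ by at most $n^{2/5+o(1)}$. Elsewhere they differ by at most $n^3$. The expected $\pi^*$-mass outside this set is smaller than any power of $n$, because $\theta^*$ and a posterior draw both have the law $N(0,M_n^2I)$.

By (S.17) and (S.18), $W_2(\hat\pi,\pi^*)=o_p(\sqrt n)$. Take a uniformly random cell $e$, which by symmetry can play the role of $(1,1)$. Let $\nu_n^*$ be the law of $x_e'\vartheta$ under $\pi^*$. Since $\sum_e(x_e'a)^2\le Cn|a|^2$ and $n(AB')_e\to0$,
$$W_2(\hat\nu_n,\nu_n^*)\to0\quad\text{in probability}. \tag{S.19}$$

*Part 4: the risk in the auxiliary model.* We use Stein's integration by parts. Let $\bar\vartheta$ be the mean of $\pi^*$, and let $m_e$ be the posterior mean of $x_e'\theta^*$. Then
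$$r(N+T)=\int(\vartheta-\bar\vartheta)'\nabla V^*\,d\pi^*=\sum_{e\in\Omega}\frac{\partial m_e}{\partial y_e}+\frac{\operatorname{tr}\operatorname{Cov}(\pi^*)}{M_n^2}. \tag{S.20}$$
Let $X$ have the posterior law of $x_e'\theta^*$ given the other observations. It is log-concave by Prékopa's theorem. Its standard deviation $s$ is at most $CM_n$ by the Brascamp–Lieb inequality. Given the other observations, the expectation of $\partial m_e/\partial y_e$ is $\int p\,dm$, where $p(y)=Eq(y-X)$ and $m(y)=E[Xq(y-X)]/p(y)$. The function $m$ is nondecreasing because $q$ is log-concave. We claim that, uniformly over such laws,
$$n\int p\,dm\ge(1-o(1))\,\mathcal I(X)-o(1). \tag{S.21}$$

Standardized log-concave laws form a compact set with bounded moments, so $\mathcal I(X)\asymp s$. The claim is therefore clear if $s<\sqrt{\sigma_n}$. Otherwise center $X$, and pass to a subsequence on which $X/s\Rightarrow X_0$, with distribution function $G$.

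Since $\sigma_n\ll s\ll n$, we have $np(sy)\to\kappa_1G(y)$ locally uniformly. Also $m(sy)/s\to m_0(y)=E(X_0\mid X_0\le y)$ wherever $G(y)>0$. The lower endpoint thus contributes to $\liminf(n/s)\int p\,dm$ at least
$$\kappa_1\int G\,dm_0=\kappa_1\int(y-m_0(y))\,dG(y)=-\kappa_1\int G\log G\,dy.$$
The upper endpoint contributes $-\kappa_2\int(1-G)\log(1-G)\,dy$ from a disjoint range. The sum is $\mathcal I(X_0)$, which proves (S.21).

By (S.20) and (S.21), for the random cell $e$,
$$E[\mathcal I(X)\mathbf 1\{e\in\Omega\}]\le r(N+T)/n+o(1)=D+o(1).$$
We have $P(e\in\Omega)\to1$. Restoring $y_e$ changes the posterior by at most $C\|q'\|_1M_n\le CM_n/n$ in expected total variation. By Lemma 1(c),(d), the sequence $\nu_n^*$ is tight, and every limit $\nu^*$ satisfies $E\,\mathcal I(\nu^*)\le D$.

*Part 5: conclusion.* Take a joint limit $(\nu,\nu^*)$ of $(\nu_n,\hat\nu_n)$, centered at $\hat\nu_n$. The centered $\hat\nu_n$ is a function of $Y$ and independent randomization. By (S.19) it has the same limit as the exact posterior of the auxiliary model. So, in the limit, the truth has conditional law $\nu^*$ given $\nu^*$. Lemma 2 and Theorem 2(b) give
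$$D\ge E\,\mathcal I(\nu^*)\ge D+E\Delta_\infty(\nu,\nu^*)^2.$$
Hence $\nu=\nu^*$ almost surely, and $d_P(\hat\nu_n,\nu_n)\to0$ in probability.

In the limit the truth is a draw from the centered law $\nu$, which has no atoms. So $\hat\nu_n(-\infty,0]$ is asymptotically uniform, which gives the coverage. The same fact gives $E(\int x\,d\nu)^2=E\operatorname{Var}(\nu)$.

The laws $\hat\nu_n$ are log-concave, and the mean is weakly continuous on such laws. The term $\hat u_1'\hat v_1/n$ is $o_p(1)$, since $\hat u_1$ and $\hat v_1$ are $O_p(M_n)$. This proves the limit for $n(\hat\lambda_1'\hat F_1-\chi_{11})$. Finally, apply Theorem 2(c) with $w(x)=\min(x^2,a)$ and let $a\to\infty$. Every limit law of an estimator then has second moment at least $E\operatorname{Var}(\nu)$. ∎
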